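# Limits of Spectral Zero Assignment in Graphical ARMA Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider the problem of matching the autocovariances up to lag $n$, on the nodes and edges of a graph with $m$ nodes, by an ARMA model that obeys the conditional independences of the graph. Avventi, Lindquist and Wahlberg solved it for every prescribed *scalar* moving-average part. On the complete graph, every minimum-phase matrix moving-average part can be prescribed as well. We show that in general the scalar restriction cannot be removed. Our results hold for $n\ge2$ and a class of sparse graphs that contains long cycles, large grids and almost all large regular graphs of any fixed degree at least three. On these graphs, a moving-average part of order $n$ works for all admissible data only if it is a scalar polynomial times a constant matrix. Likewise, $mn$ spectral zeros can be prescribed for all data only if they coincide in groups of $m$. On almost all the regular graphs just mentioned, limiting the multiplicity of the prescribed zeros to $h\le m$ raises the optimal worst-case McMillan degree from $mn$ to $mn+\Theta(mn(m-h))$.**

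## I. Introduction

Consider a stationary Gaussian process $x$ with $m$ components and a positive definite rational spectral density $\Phi$. Conditional independence of two components, given all the others, amounts to a vanishing entry of $\Phi^{-1}$ [3]. Let $G=(V,E)$ be a graph on $V=\{1,\dots,m\}$, where $E$ is symmetric and contains the diagonal. The graphical covariance extension problem asks for a $\Phi$ such that

$$[\Phi^{-1}]_{k\ell}\equiv0,\qquad (k,\ell)\notin E,\tag{I.1}$$

$$\int_{-\pi}^{\pi}e^{\mathrm ij\theta}\Phi_{k\ell}(e^{\mathrm i\theta})\frac{d\theta}{2\pi}=[R_j]_{k\ell},\qquad (k,\ell)\in E,\ \ 0\le j\le n.\tag{I.2}$$

Autoregressive solutions were studied in [4]. Avventi, Lindquist and Wahlberg [1], [2] passed to autoregressive moving-average (ARMA) models

$$\sum_{j=0}^nA_jx(t-j)=\sum_{j=0}^nB_je(t-j).\tag{I.3}$$

They proved that the moving-average part $B(z)=\sum_jB_jz^{n-j}$ can be chosen freely, and independently of the data, among the minimum-phase polynomials of the form

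$$B(z)=b(z)I.\tag{I.4}$$

In [1], (I.4) is introduced as a technical assumption. It is a strong one, since it forces the $mn$ spectral zeros, which are the roots of $\det B$, to coincide in groups of $m$.

On the complete graph the assumption is not needed for existence. Georgiou [5] treated matrix moving-average parts by degree theory. In a more general setting, existence was proved in [6] for priors that are a scalar function times a constant matrix, and in [7] for all bounded and coercive matrix priors. In particular, by [7, Corollary 1], every minimum-phase $B$ is compatible with all positive definite data. Nonscalar moving-average parts have also been obtained by changing the moment problem [8], [9]. We know of no earlier result that decides whether (I.4) can be dropped in (I.1)–(I.2).

In this paper we show that it cannot. For $n\ge2$ and the *well-spread* graphs defined in Section II, we prove the following.

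1. A minimum-phase $B$ is compatible with all admissible data if and only if $B(z)=b(z)B_0$ (Theorem 7). Multiplying (I.3) by $B_0^{-1}$ then gives (I.4).
2. The obstruction remains if only the spectral zeros are prescribed and the rest of $B$ may depend on the data. A stable monic polynomial of degree $mn$ can be prescribed for all data if and only if it is an $m$th power (Theorem 6).
3. Lowering the multiplicities of the zeros forces a higher McMillan degree (Theorem 8). A construction valid on every graph shows that our bound has the right order for simple zeros on large $\Delta$-regular, $\Delta$-connected graphs with $\Delta$ fixed. If these graphs are also expanders, it has the right order for every multiplicity (Theorem 9 and Corollary 10).

The negative results concern the worst case over the data, and in each of them the failure occurs on a nonempty open set.

The proof uses data close to those of a sum of many sinusoids. Each row of $\Phi^{-1}$ must then nearly annihilate all the sinusoids, although it has only a few nonzero entries. We arrange that there is essentially one way to do this in low degree. Every row is thereby determined up to a scalar function, and Hermitian symmetry forces adjacent rows to use the same function.

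Section II fixes the terminology, Section III proves that (I.4) is necessary, and Section IV determines the cost of separating the zeros.

## II. Preliminaries

Unless otherwise stated, rational functions have real coefficients. We write $F^*(z)=F(z^{-1})^{\mathsf T}$, and $F_k$ for the $k$th row of $F$. A matrix has *pattern* $E$ if its entries outside $E$ vanish. A *pseudo-polynomial* of degree at most $n$ is a linear combination of $z^{-n},\dots,z^n$. A *Schur polynomial* is a monic polynomial with all roots in the open unit disc. Integrals are over the unit circle $\mathbb T$, with respect to $d\theta/2\pi$ when no measure is shown.

### *Covariance data and models*

A *spectral measure* is a positive semidefinite $m\times m$ measure $\mu$ on $\mathbb T$ with real moments. Its data $\Gamma(\mu)$ are the entries $(k,\ell)\in E$ of $\int z^jd\mu$, $0\le j\le n$. We use the same notation for densities.

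Data are *admissible* if they can be completed to $R_0,\dots,R_n$ with a positive definite block Toeplitz matrix. The admissible data form an open set $\mathcal R$ in the space of arrays $(R_0,\dots,R_n)$ with pattern $E$ and $R_0$ symmetric. Since $\Gamma(\mu)+\varepsilon\Gamma(I)\in\mathcal R$ for $\varepsilon>0$, every $\Gamma(\mu)$ lies in the closure of $\mathcal R$.

A *model* is a rational $\Phi=\Phi^*$ that is finite and positive definite on $\mathbb T$ and satisfies (I.1). It is a model *for* $R$ if $\Gamma(\Phi)=R$.

*Theorem 1 ([1, Theorem 7]):* Let $R\in\mathcal R$, and let $\psi$ be a scalar pseudo-polynomial of degree at most $n$, positive on $\mathbb T$. Then there is a unique model for $R$ of the form $\psi Q^{-1}$, with $Q$ a matrix pseudo-polynomial of degree at most $n$.

### *Spectral zeros*

For a rational matrix $F$ and $p\in\mathbb C\cup\{\infty\}$, let $\operatorname{md}_pF\ge0$ be the highest order of a pole at $p$ among the minors of $F$. The sum $\operatorname{md}F=\sum_p\operatorname{md}_pF$ is the McMillan degree. It does not increase on passing to a submatrix, and it is additive over the blocks of a block diagonal matrix, square or not.

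The *zero polynomial* of a model is

$$\beta_\Phi(z)=\prod_{|p|<1}(z-p)^{\operatorname{md}_p\Phi^{-1}}.\tag{II.1}$$

If $\Phi=WW^*$ with $W$ minimum phase, then $W^{-*}$ is analytic and invertible in the unit disc. Hence $\beta_\Phi$ lists the zeros of $W$, and $\deg\beta_\Phi=\operatorname{md}W$. We call this number the McMillan degree of the model.

We say that $B$ in (I.3) is *minimum phase* if $B_0$ is invertible and $\det B/\det B_0$ is Schur. Put $A(z)=\sum_jA_jz^{n-j}$. Then

$$\Phi^{-1}=(z^nA^*)(z^nB^*)^{-1}B^{-1}A,$$

and only the factor $B^{-1}$ has poles in the unit disc. Its minors are polynomials divided by $\det B$. By the Cauchy–Binet formula, $\beta_\Phi$ therefore divides $\det B$.

A Schur polynomial $\beta$, of any degree, is *assignable* if every $R\in\mathcal R$ has a model with $\beta_\Phi\mid\beta$. On the complete graph every Schur polynomial of degree $mn$ is assignable, by [7, Corollary 1], since it is the determinant of some $B$ with $B_0=I$.

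### *Well-spread graphs*

Let $G$ be connected, with $m\ge2$ and maximum degree $\Delta$, not counting loops. Let $N[k]$ consist of $k$ and its neighbors. The *spread* $s_k$ of the node $k$ is the largest $s$ for which there are disjoint connected sets

$$V_\ell\subset V\setminus\{k\},\qquad \ell\in V_\ell,\qquad |V_\ell|\ge s,\tag{II.2}$$

one for each neighbor $\ell$ of $k$. We call $G$ *well spread* if $s_k\ge3\Delta^2+6$ for all $k$. For $n\ge2$, set

$$q=\lfloor n/2\rfloor,\qquad \kappa=\Delta^2+1,\qquad L_k=2q(s_k+1)-2n,$$

$$\gamma_k=\tfrac12L_k-n\kappa\ \ge\ \tfrac n3\,(s_k-3\Delta^2-5),\qquad\gamma=\min_k\gamma_k.\tag{II.3}$$

The inequality uses $q\ge n/3$. Thus $\gamma>0$ on well-spread graphs.

*Proposition 2:* A $\Delta$-regular, $\Delta$-connected graph has $s_k\ge\lfloor m/\Delta\rfloor-1$, and so is well spread if $m\ge\Delta(3\Delta^2+7)$. This includes all cycles with $m\ge38$. A rectangular grid with at least $109$ nodes on each side is well spread.

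*Proof:* By the Győri–Lovász theorem [10], [11], a $\Delta$-connected graph can be partitioned into $\Delta$ connected sets of prescribed positive sizes, each containing one of $\Delta$ prescribed nodes. Prescribe the neighbors of $k$ and nearly equal sizes. Then $k$ has only one neighbor in its own part, so it can be removed without disconnecting that part.

In the grid, we may assume by reflection that $k$ has at least $54$ nodes above it and $54$ to its right. Take the upward rays from its upper and left neighbors, and the rightward rays from its right and lower neighbors, omitting neighbors that do not exist. ■

## III. Main results

Throughout this section $G$ is connected and $m,n\ge2$. We first construct the boundary point of $\mathcal R$ near which zero assignment fails.

*Lemma 3:* Let $0<\rho<1$. There are a pseudo-polynomial $Q=Q^*$ of degree $n$ and pattern $E$, and a spectral measure $\mu=\sum_{\zeta\in Z}v_\zeta v_\zeta^*\delta_\zeta$ with $Z$ finite, such that $P=z^nQ$ and $\mu$ have the following properties.

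(a) No principal minor of $P$ vanishes in $|z|\le\rho$. Moreover, $P_{k\ell}\not\equiv0$ for $(k,\ell)\in E$, and the entries of a row $P_k$ have no common zero.

(b) The only spectral measure with data $\Gamma(\mu)$ is $\mu$.

(c) Let $r$ be a polynomial row vector, supported on $N[k]$ and of degree less than $L_k$, with $r(\zeta)v_\zeta=0$ for all $\zeta\in Z$. Then $r$ is a rational multiple of $P_k$.

*Proof:* Put $w=(z+z^{-1})/2$. Choose $a$ with $1<a<(\rho+\rho^{-1})/2$, and distinct numbers $c_{kj}\in(-1,1)$ for $k\in V$, $1\le j\le q$. Let

$$p_k=(a-w)^{n-2q}\prod_{j=1}^q(w-c_{kj})^2.$$

Then $p_k\ge0$ on $\mathbb T$, and $z^np_k$ has no zero in $|z|\le\rho$. Consider

$$Q(u,C)=\operatorname{diag}\big(p_k+u_k(w)\big)+C,$$

where the $u_k$ are real polynomials of degree less than $q$, and $C=C^*$ is a pseudo-polynomial of degree at most $n$ with pattern $E$ and zero diagonal.

Near $\theta=\arccos c_{kj}$, the least eigenvalue of $Q(0,0)$ is simple and has a nondegenerate minimum. For small $(u,C)$ this minimum persists, and its location and its value $\lambda_{kj}(u,C)$ are real analytic. At the origin, the differential of $(\lambda_{kj})$ with respect to $u$ is $u\mapsto(u_k(c_{kj}))$, which is invertible. The implicit function theorem gives an analytic function $u(C)$, on a ball $\mathcal O$ around $C=0$, for which all $\lambda_{kj}$ vanish.

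After shrinking $\mathcal O$, the matrix $Q=Q(u(C),C)$ is positive semidefinite on $\mathbb T$. It is singular exactly on a set $Z$ of $2mq$ points $\zeta_{kj},\bar\zeta_{kj}$. Its kernel at $\zeta_{kj}$ is spanned by a vector $v_{kj}$ whose $k$th entry is $1$, and its kernel at $\bar\zeta_{kj}$ is spanned by $\bar v_{kj}$. These points and vectors are analytic in $C$, with $v_{kj}=e_k$ at $C=0$, and they define $\mu$. We show that (a)–(c) hold for almost all small $C$.

The first assertion of (a) holds for all small $C$, and the second for almost all. For a neighbor $\ell$ of $k$, the resultant of $P_{kk}$ and $P_{k\ell}$ is analytic in $C$. It is nonzero when $C_{k\ell}$ is a nonzero constant, because $P_{kk}$ has exact degree $2n$ and $P_{kk}(0)\ne0$. This gives the third assertion for almost all $C$.

For (b), suppose that $\Gamma(\nu)=\Gamma(\mu)$. Then

$$\int\operatorname{tr}(Q\,d\nu)=\int\operatorname{tr}(Q\,d\mu)=0,$$

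so $\nu=\sum_\zeta\omega_\zeta v_\zeta v_\zeta^*\delta_\zeta$ with $\omega_{\bar\zeta}=\omega_\zeta$. At $C=0$, the diagonal data determine these $mq$ weights through Vandermonde systems. The linear map from the weights to the data remains injective for small $C$, and hence $\nu=\mu$.

For (c), fix $k$ and sets $V_\ell$ as in (II.2) with $s=s_k$, and put $\tau=2qs_k$. Let $\mathcal N(C)$ be the space of complex polynomial rows $r$ of degree less than $\tau$, supported on $N[k]$, with $r(\zeta)v_\zeta=0$ on $Z$. We claim that, for almost all $C\in\mathcal O$,

$$\dim\mathcal N(C)\le\tau-2q.\tag{III.1}$$

Since $\mathcal N(C)$ is the kernel of a matrix that is analytic in $C$, it suffices to find one such $C$.

Restrict $C$ to the subspace in which two nodes are coupled only if they lie in the same $V_\ell$. Then $Q$ is block diagonal. Thus $v_{kj}=e_k$, and $v_{ij}$ is supported on $V_\ell$ for $i\in V_\ell$.

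For $i\in V_\ell$, the $\ell$th entry of $v_{ij}$ does not vanish identically on this subspace. Indeed, put small nonzero constants on the edges of a path from $i$ to $\ell$ in $V_\ell$, and zero elsewhere. If the $\ell$th entry vanished, the tridiagonal equations $Q(\zeta_{ij})v_{ij}=0$ would make all entries along the path vanish, including the $i$th.

We may therefore choose $C$ in the subspace so that all these entries are nonzero. Let $r\in\mathcal N(C)$. Since $V_\ell\cap N[k]=\{\ell\}$, the entry $r_\ell$ vanishes at $2q|V_\ell|\ge\tau$ points, so $r_\ell=0$. The remaining entry $r_k$ vanishes at $2q$ points. This proves (III.1).

Now let $C$ satisfy (III.1), and suppose that $r$ violates (c) and has degree $e<L_k=\tau+2q-2n$. The rows $z^jP_k$, $0\le j<\tau-2n$, and $z^jr$, $0\le j<\tau-e$, are linearly independent members of $\mathcal N(C)$. There are at least $2\tau-2n-e>\tau-2q$ of them, a contradiction. ■

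Fix $\rho$, $Q$ and $\mu$ as in Lemma 3. In the next two statements, $\Phi^{(i)}$ is a sequence of models such that

$$\Gamma(\Phi^{(i)})\to\Gamma(\mu),\qquad\beta_{\Phi^{(i)}}\mid\beta_i,\qquad\beta_i\to\beta,\tag{III.2}$$

where the $\beta_i$ are Schur polynomials of a fixed degree $D$ with roots in $|z|\le\rho$. Write $F^{(i)}=(\Phi^{(i)})^{-1}$. Its rows may grow at different rates, so we normalize them separately by $\sigma_{ik}=\max_{\mathbb T}\|F_k^{(i)}\|$.

*Lemma 4:* Along a subsequence, the rows $F^{(i)}_k/\sigma_{ik}$ converge uniformly on $\mathbb T$ to the rows of a rational matrix $H$ with pattern $E$ and no zero row. This matrix has no pole on $\mathbb T$. For $|p|<1$, both $\operatorname{md}_pH$ and $\operatorname{md}_{1/p}H$ are at most the multiplicity of $p$ in $\beta$. Finally,

$$H(\zeta)v_\zeta=0,\qquad\zeta\in Z.\tag{III.3}$$

*Proof:* By (II.1) and $F^{(i)}=F^{(i)*}$, every minor of $F^{(i)}$ becomes a pseudo-polynomial of degree at most $D$ when multiplied by $\beta_i\beta_i^*$. Scaling the rows preserves this property. Applied to the entries, it gives a convergent subsequence. The property passes to the limit, which gives the assertions on poles.

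The measures $\Phi^{(i)}d\theta/2\pi$ have bounded mass. By Lemma 3(b), they converge weakly to $\mu$. Hence the integral of $\Phi^{(i)}_{kk}$ over a closed arc disjoint from $Z$ tends to zero. Since $F^{(i)}_{kk}\ge1/\Phi^{(i)}_{kk}$, it follows that $\sigma_{ik}\to\infty$. Therefore

$$\sum_{\zeta\in Z}|H_k(\zeta)v_\zeta|^2=\lim_i\frac1{\sigma_{ik}^2}\int F_k^{(i)}\Phi^{(i)}F_k^{(i)*}=\lim_i\frac1{\sigma_{ik}^2}\int F^{(i)}_{kk}=0.\qquad■$$

*Proposition 5:* Let $X$ be the set of nodes $k$ for which $H_k$ is not a rational multiple of $P_k$.

(i) For every connected set $S\subset V\setminus X$ there is a Schur polynomial $b$ with $\deg b\ge n$ and $b^{|S|}\mid\beta$.

(ii) Let $X'$ be a maximal subset of $X$ whose nodes are at mutual distance at least three. Then $|X|\le\kappa|X'|$, and

$$D\ge mn+\sum_{k\in X'}\gamma_k.\tag{III.4}$$

*Proof:* For $k\notin X$, write $H_k=f_kQ_k$ with $f_k\not\equiv0$. The diagonal entry shows that $f_k$ is real on $\mathbb T$, so $f_k=f_k^*$. If $k,\ell\in S$ are adjacent, Hermitian symmetry gives

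$$F^{(i)}_{k\ell}/\sigma_{ik}\to f_kQ_{k\ell},\qquad F^{(i)}_{k\ell}/\sigma_{i\ell}\to f_\ell Q_{k\ell}.$$

Since $Q_{k\ell}\not\equiv0$, we obtain

$$\sigma_{i\ell}/\sigma_{ik}\to f_k/f_\ell\tag{III.5}$$

at almost every point of $\mathbb T$. Thus $f_k/f_\ell$ is a positive constant. By connectedness, this and (III.5) hold for all $k,\ell\in S$.

Fix $k\in S$ and put $g=z^{-n}f_k$, so that $H_k=gP_k$. The entries of $P_k$ have no common zero, so $g$ has no pole in $\rho<|z|\le1$. Let $b$ be the Schur polynomial whose roots are the poles of $g$ in the unit disc, with multiplicities, and let $e=\deg b$. In

$$f_kbb^*=z^{n-e}\,(gb)\,(z^eb^*),\tag{III.6}$$

the last two factors are analytic in the closed disc. The left side is invariant under $z\mapsto1/z$. If $e\le n$, it therefore has no poles and is constant. If $e<n$, this constant is zero, which is impossible. Hence $e\ge n$.

Up to a positive constant, $\det H[S,S]$ equals $g^{|S|}\det P[S,S]$. By Lemma 3(a), no pole of $g$ in the unit disc is cancelled in this product. Lemma 4 now gives $b^{|S|}\mid\beta$, which proves (i). The determinant is invariant under $z\mapsto1/z$, so it has equally many poles outside the disc, and

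$$\operatorname{md}H[S,S]\ge2n|S|.\tag{III.7}$$

For $k\in X$, multiply $H_k$ by its least common denominator. This gives a polynomial row of degree at most $\operatorname{md}H_k$. By (III.3) and Lemma 3(c),

$$\operatorname{md}H_k\ge L_k.\tag{III.8}$$

Let $U$ be the set of nodes at distance at least three from every node of $X'$. By maximality, $U\cap X=\emptyset$. A ball of radius two has at most $\kappa$ nodes, so $|X|\le m-|U|\le\kappa|X'|$.

Take the submatrix of $H$ with rows $U\cup X'$ and columns $U\cup\bigcup_{k\in X'}N[k]$. It is block diagonal. Its blocks are $H[S,S]$, for the components $S$ of $U$, and $H[\{k\},N[k]]$, for $k\in X'$. By Lemma 4, (III.7) and (III.8),

$$2D\ge\operatorname{md}H\ge2n(m-\kappa|X'|)+\sum_{k\in X'}L_k,$$

which is (III.4). ■

*Theorem 6:* Let $G$ be well spread and $n\ge2$. A Schur polynomial $\beta$ of degree less than $mn+\gamma$ is assignable if and only if $b^m\mid\beta$ for some Schur polynomial $b$ of degree at least $n$. If there is no such $b$, assignment fails on a nonempty open subset of $\mathcal R$. In particular, the assignable polynomials of degree $mn$ are exactly the $m$th powers.

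Moreover, for all $0<\rho<1$ and $\varepsilon>0$ there is a nonempty open set of admissible data with the following property. Every model for such data that has McMillan degree at most $mn$ and zeros in $|z|\le\rho$ has degree exactly $mn$, and its zero polynomial is coefficientwise within $\varepsilon$ of an $m$th power.

*Proof:* Suppose that $b^m\mid\beta$ and $e=\deg b\ge n$. Extend $R\in\mathcal R$ to admissible data up to lag $e$, using the covariances of any model for $R$. Theorem 1, with $e$ in place of $n$ and $\psi=bb^*$, gives a model for which $b\Phi^{-1}$ is analytic in the unit disc. Hence $\beta_\Phi\mid b^m$.

Conversely, choose $\rho<1$ so that the roots of $\beta$ lie in $|z|\le\rho$. Unless assignment fails for all admissible data in some neighborhood of $\Gamma(\mu)$, there is a sequence (III.2) with $\beta_i=\beta$. Since $D<mn+\gamma$ and $\gamma>0$, (III.4) forces $X=\emptyset$. Proposition 5(i), with $S=V$, gives $b^m\mid\beta$.

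If the last assertion failed in every neighborhood of $\Gamma(\mu)$, we could select offending models whose zero polynomials $\beta_i$ have a fixed degree $D\le mn$ and converge. The same argument shows that $D=mn$ and that the limit is an $m$th power, a contradiction. ■

We can now prove the converse of Theorem 1.

*Theorem 7:* Let $G$ be well spread, $n\ge2$, and $B(z)=\sum_{j=0}^nB_jz^{n-j}$ minimum phase. Every $R\in\mathcal R$ has a model $A^{-1}BB^*A^{-*}$, with $A$ a polynomial matrix of degree at most $n$, if and only if $B=bB_0$ for a Schur polynomial $b$. For any other such $B$, there is no model of this form on a nonempty open subset of $\mathcal R$.

*Proof:* If $B=bB_0$, apply Theorem 1 with $\psi=bb^*$. Factor the resulting pseudo-polynomial as $\tilde A^*\tilde A$, and take $A=B_0\tilde A$.

Conversely, let $\beta=\det B/\det B_0$ have its roots in $|z|\le\rho$. Suppose that there are models of the stated form, with autoregressive parts $A^{(i)}$, whose data tend to $\Gamma(\mu)$. It suffices to deduce that $B=bB_0$.

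As in Theorem 6, $X=\emptyset$ and $\beta=b^m$, where $b$ is the polynomial in (III.6) and $\deg b=n$. By (III.5) and (III.6), there is a constant $c\ne0$ such that

$$\sigma_{i1}^{-1}A^{(i)*}(BB^*)^{-1}A^{(i)}\to f_1Q=\frac{cQ}{bb^*}$$

uniformly on $\mathbb T$. Since $(BB^*)^{-1}$ is positive definite on $\mathbb T$, the polynomials $A^{(i)}/\sqrt{\sigma_{i1}}$ are bounded. Let $A$ be a limit point, and put $M=bb^*(BB^*)^{-1}$. Then

$$(z^nA^*)\,M\,A=cP.\tag{III.9}$$

Because $\beta=b^m$, the determinant of $M$ is a nonzero constant. Taking determinants in (III.9) and using Lemma 3(a), we see that the polynomial matrices $z^nA^*$ and $A$ are invertible in $|z|\le\rho$. Hence $M$ is analytic there. By its definition it is also analytic in $\rho<|z|\le1$. Since $M=M^*$, it has no poles at all and is constant.

Finally, $B/b=M^{-1}(B/b)^{-*}$. The left side is analytic in $|z|\ge1$, including infinity, and the right side is analytic in $|z|\le1$. Thus $B/b$ is constant, and its value at infinity is $B_0$. ■

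## IV. The cost of separating the zeros

For $1\le h\le m$, let $d_h$ be the least degree of an assignable polynomial whose roots have multiplicity at most $h$. On well-spread graphs with $n\ge2$, Theorem 6 gives $d_m=mn$. We now estimate $d_h$ for smaller $h$.

### *A lower bound*

Let $x_h$ be the least number of nodes whose removal from $G$ leaves components with at most $h$ nodes each.

*Theorem 8:* Let $G$ be well spread and $n\ge2$, and let $\beta$ be a Schur polynomial whose roots have multiplicity at most $h$. On a nonempty open subset of $\mathcal R$, every model with $\beta_\Phi\mid\beta$ has McMillan degree at least $mn+\gamma x_h/\kappa$. In particular,

$$d_h\ge mn+\gamma x_h/\kappa.\tag{IV.1}$$

*Proof:* Choose $\rho<1$ so that the roots of $\beta$ lie in $|z|\le\rho$, and suppose that the assertion fails in every neighborhood of $\Gamma(\mu)$. Since $\beta$ has finitely many monic divisors, there is a sequence (III.2) in which all $\beta_i$ equal one divisor, of degree $D<mn+\gamma x_h/\kappa$. By Proposition 5(i), the components of $V\setminus X$ have at most $h$ nodes. Hence $|X'|\ge x_h/\kappa$, contradicting (III.4). ■

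### *A matching construction*

We give each node its own scalar moving-average filter, as is done in [8] for a different class of models. The dual functional and its boundary analysis follow [1], [12]. They only match covariances of filtered signals, so an additional fixed-point step is needed to obtain (I.2).

*Theorem 9:* Let $G$ be any graph, $n\ge1$ and $0\le h\le m$. Let $b$ and $\beta'$ be Schur polynomials with $\deg b=n$ and $\deg\beta'\ge(m-h)(m+2)(n+1)$. Then $b^h\beta'$ is assignable. In particular, for $h\ge1$,

$$d_h\le hn+(m-h)(m+2)(n+1).\tag{IV.2}$$

*Proof:* Let $K$ be whichever of $(m+2)(n+1)-1$ and $(m+2)(n+1)$ is even. Fix $Y\subset V$ with $|Y|=m-h$. By grouping real quadratic factors, choose Schur polynomials $b_k$, $k\in Y$, of degree $K$ whose product divides $\beta'$. Put $b_k=b$ for $k\notin Y$, and let $n_k=\deg b_k$ and $\psi=bb^*$.

Fix $R\in\mathcal R$ and a completion $\bar R$. For small $\varepsilon>0$, the block Toeplitz matrix of $(\bar R_0-\varepsilon I,\bar R_1,\dots,\bar R_n)$ is positive definite. This sequence then has a representing spectral measure $\mu'$ with at most $m(n+1)$ atoms. Indeed, the block shift is a partially defined isometry of $\mathbb R^{m(n+1)}$ for the Toeplitz inner product, and the spectral resolution of an orthogonal extension gives $\mu'$.

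For a perturbation $\Xi$ of the data, write $\Xi_{-j}=\Xi_j^{\mathsf T}$ and set

$$\mu_\Xi=\mu'+\frac1{2n+1}\sum_{\zeta^{2n+1}=1}\Big(\varepsilon I+\sum_{|j|\le n}\Xi_j\zeta^{-j}\Big)\delta_\zeta.$$

For $\Xi$ in a small closed ball $\mathcal B$ around zero, this is a spectral measure with $\Gamma(\mu_\Xi)=R+\Xi$. Its support lies in a fixed set $Z'$, closed under conjugation, with $|Z'|\le K$.

Let $\mathcal M$ be the real vector space of matrices $M=M^*$ with pattern $E$ and

$$M_{k\ell}\in\frac{\psi}{b_k^*b_\ell}\operatorname{span}_{\mathbb R}\{z^j:-n_k\le j\le n_\ell\}.$$

It contains the positive definite element $M_0=\operatorname{diag}(\psi/(b_k^*b_k))$. For $\eta>0$, minimize

$$\mathbb J(M)=\int\operatorname{tr}(M\,d\mu_\Xi)+\eta\int\operatorname{tr}M-\int\psi\log\det M$$

over those $M\in\mathcal M$ that are positive semidefinite on $\mathbb T$. The functional is lower semicontinuous and strictly convex. It is coercive, since the second term grows linearly and the last decreases at most logarithmically. Hence it has a unique minimizer $\hat M$.

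Suppose that $\hat M$ were singular somewhere on $\mathbb T$. Its least eigenvalue is Lipschitz, so $\int\operatorname{tr}\hat M^{-1}=\infty$. The derivative of $\mathbb J(\hat M+tM_0)$ would then tend to $-\infty$ as $t\downarrow0$, contradicting minimality. Thus $\hat M>0$, and $\Phi_{\Xi,\eta}=\psi\hat M^{-1}$ is a model satisfying

$$\int\operatorname{tr}(M\Phi_{\Xi,\eta})=\int\operatorname{tr}(M\,d\mu_\Xi)+\eta\int\operatorname{tr}M,\qquad M\in\mathcal M.\tag{IV.3}$$

The Hessian of $\mathbb J$ is positive definite, so this model depends continuously on $\Xi$. Moreover, $\Phi_{\Xi,\eta}^{-1}\operatorname{diag}(b_\ell)$ is analytic in the unit disc. The zero polynomial therefore divides $\prod_\ell b_\ell$, which divides $b^h\beta'$.

We claim that

$$\sup_{\Xi\in\mathcal B}\|\Gamma(\Phi_{\Xi,\eta})-R-\Xi\|\to0\qquad\text{as }\eta\to0.\tag{IV.4}$$

Let $\eta_i\to0$ and $\Xi^{(i)}\to\Xi$. By (IV.3) with $M=M_0$, the corresponding densities have bounded mass. It suffices to show that every weak limit point $\nu$ has $\Gamma(\nu)=\Gamma(\mu_\Xi)$. Since all moments are real, (IV.3) gives

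$$\int\frac{z^j\psi}{b_k^*b_\ell}\,d(\nu-\mu_\Xi)_{\ell k}=0,\qquad(k,\ell)\in E,\ \ -n_k\le j\le n_\ell.\tag{IV.5}$$

If $k,\ell\notin Y$, the weight $\psi/(b_k^*b_\ell)$ equals one, and the data of these entries agree.

Now let $\ell\in Y$. The function $\prod_{\zeta\in Z'}|z-\zeta|^2$ is a pseudo-polynomial of degree at most $K$. Using it in (IV.5) with $k=\ell$ shows that $\nu_{\ell\ell}$ is supported on $Z'$. By positivity, so is every $\nu_{\ell k}$. The equations (IV.5) with $0\le j\le K$ then form a Vandermonde system, and they give $\nu_{\ell k}=(\mu_\Xi)_{\ell k}$ for $(k,\ell)\in E$. Together with Hermitian symmetry, this proves (IV.4).

For small $\eta$, the continuous map $\Xi\mapsto\Xi+R-\Gamma(\Phi_{\Xi,\eta})$ therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $\Gamma(\Phi_{\Xi,\eta})=R$. For (IV.2), choose $b\beta'$ with simple roots. ■

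### *Sharp orders of growth*

We say that $G$ has *expansion* $\alpha\in(0,1]$ if every set $S$ of at most $m/2$ nodes has at least $\alpha|S|$ neighbors outside $S$.

*Corollary 10:* Let $n\ge2$, and let $G$ be $\Delta$-regular and $\Delta$-connected with $m\ge2\Delta(3\Delta^2+7)$. Then

$$\frac{m^2n}{12\Delta\kappa}\le d_1\le3m^2n.\tag{IV.6}$$

If $G$ also has expansion $\alpha$, then for all $1\le h\le m$,

$$\frac{\alpha}{24\Delta\kappa}\,mn(m-h)\le d_h-mn\le3mn(m-h).\tag{IV.7}$$

*Proof:* The upper bounds follow from (IV.2), since $(m+2)(n+1)\le3mn$. Proposition 2 and (II.3) give $\gamma\ge mn/(6\Delta)$. A set that meets every edge of a regular graph has at least $m/2$ nodes. Thus $x_1\ge m/2$, and (IV.1) gives (IV.6).

For (IV.7), it remains to show that $x_h\ge\alpha(m-h)/4$. Suppose that removing $X$ leaves components with at most $h$ nodes. We may assume that $|X|<(m-h)/2$. If one component has more than $m/2$ nodes, the others together have between $(m-h)/2$ and $m/2$ nodes. Otherwise, some union of components has between $m/4$ and $m/2$ nodes. In both cases the outside neighbors of this union lie in $X$, so $|X|\ge\alpha(m-h)/4$. ■

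For fixed $\Delta\ge3$, a random $\Delta$-regular graph is $\Delta$-connected and has expansion $\alpha(\Delta)>0$ with probability tending to one as $m\to\infty$ [13], [14]. Hence (IV.7) holds for almost all large $\Delta$-regular graphs.

Proposition 5 also applies to paths, which are not well spread near their ends. There $s_k\ge\min(k-1,m-k)$, so for $n\ge2$ the negative terms in (III.4) sum to $-O(n)$. If $D=mn$, then $X$ lies within a bounded distance of the ends. Thus, on a long path, an assignable polynomial of degree $mn$ is divisible by $b^{m-O(1)}$ for some $b$ with $\deg b\ge n$. If instead the zeros are simple, then $X$ meets every edge, so $X'$ contains $\Omega(m)$ nodes with $\gamma_k=\Omega(mn)$. With (IV.2), this gives $d_1=\Theta(m^2n)$ on paths as well.

## V. Conclusions

We have shown that, on well-spread graphs and for $n\ge2$, the existence theorem of [1] already covers every minimum-phase moving-average part of order $n$ that can be fixed independently of the data, up to a constant matrix factor. The freedom of zero assignment known for the complete graph is lost on these graphs. On the regular graphs of Corollary 10, with $\Delta$ fixed, prescribing simple zeros raises the worst-case McMillan degree from $mn$ to order $m^2n$.

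The lower bounds use data near the boundary of $\mathcal R$, and they do not exclude nonscalar solutions for other data. The case $n=1$, and a description of all graphs for which Theorem 7 holds, remain open.
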